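# THE PRICE OF INCOMPLETE PREFERENCES

Claude

*Autonomous unpublished manuscript*

Postulates that characterize a class of complete preferences often stop working when completeness is deleted. This paper gives one repair that works for every closed class of normalized affine utility functions on a convex set of lotteries with a best and a worst element. Each postulate is replaced, by a fixed rule, with a postulate having one more premise. Given independence and continuity, the new postulates hold if and only if preference is unanimity over a subset of the class. They also yield every implied preference, to within any positive margin, by a finite derivation. The extra premise cannot be saved in general: for each $n\ge2$, some class needs exactly $n$ comparisons per axiom with completeness and exactly $n+1$ without it. If the best and worst elements are removed, the principle fails. With two states and four consequences, no universal axioms added to independence and continuity characterize representation by a set of probability/utility pairs.

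**1. Introduction.** An axiomatic theory of choice typically singles out a class $\mathcal M$ of utility functions on lotteries. Examples are the functions that factor into a probability and a state-independent utility [1], and those that discount the future at a constant rate. Completeness, independence and continuity supply one affine utility function, and further postulates place it in $\mathcal M$. When completeness is given up, the natural representation is unanimity over a subset of $\mathcal M$. The old postulates need not deliver it. They say that if certain preferences hold then so does another, and a decision maker who holds few preferences satisfies them by default.

Earlier work has dealt with this difficulty one class at a time:

1. If $\mathcal M$ consists of all affine utility functions, no further postulates are involved, and the representation is a matter of convex duality [2, 9, 18].
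2. If $\mathcal M$ consists of probability/utility pairs and one of the two components is precise, the agreeing pairs form a convex set. These cases are treated by Bewley [4] and by Ok, Ortoleva and Riella [21].
3. If both components are imprecise, convexity is lost, as Seidenfeld, Schervish and Kadane [25] emphasized. Nau [20] showed that the usual state-independence axiom is then too weak. He found a strengthening, called A6\*, that suffices on finite spaces. Galaabaatar and Karni [11], Riella [22] and Hara and Riella [14] give further axiomatizations, the last for compact metric prize spaces.
4. If $\mathcal M$ consists of product distributions, unanimity over a subset of $\mathcal M$ is known as strong independence. Its foundations are studied by Cozman [8] and by Moral and Cano [19]. Zaffalon and Miranda [26] relate it to the preceding case.

A general shortcut, suggested by Seidenfeld and discussed in [20], Section 6, is *indirect reasoning*: affirm a preference whenever its opposite would lead to a contradiction. Nau objects that this principle is not elementary and cannot be tested apart from the other axioms. He asks for a direct postulate that makes it redundant, and A6\* is his answer for one theory. This leaves open which other theories have such postulates, how to find them, and how complicated they must be.

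These questions are answered here for all closed classes $\mathcal M$, in any dimension, provided there are best and worst lotteries. Direct postulates always exist. They are obtained by a mechanical operation that adds one premise to each postulate of the complete theory. The operation uses no product structure, and it applies equally to discounting, shape restrictions on priors and ambiguity aversion. If $\ell(\mathcal M)$ and $\ell^*(\mathcal M)$ denote the least numbers of comparisons per axiom with and without completeness, then

$$\ell(\mathcal M)\le \ell^*(\mathcal M)\le \ell(\mathcal M)+1 .$$

A lower bound in terms of the curvature of $\mathcal M$ shows that the upper value occurs for every $\ell\ge 2$.

Section 2 sets up the notation. Section 3 gives the transfer theorem and some applications. Section 4 shows that the new postulates eliminate indirect reasoning, and it bounds the depth of approximate derivations in finite dimensions. Section 5 gives the lower bound. Section 6 shows what goes wrong without best and worst lotteries, and Section 7 comments on the remaining assumptions. The Appendix contains the proofs.

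**2. Preferences, theories and postulates.** Let $\mathcal L$ be a convex subset of a real vector space, of any dimension. Its elements are called *lotteries*, and two of them, $H_0$ and $H_1$, are fixed. Until Section 6, a *preference relation* is a relation $\succsim$ on $\mathcal L$ that satisfies the following axioms:

A1 (*Quasi order*) $\succsim$ is reflexive and transitive.

A2 (*Independence*) $X\succsim Y\iff \alpha X+(1-\alpha)Z\succsim\alpha Y+(1-\alpha)Z$, for all $\alpha\in(0,1)$.

A3 (*Continuity*) If $(1-\alpha)X+\alpha H_1\succsim(1-\alpha)Y+\alpha H_0$ for all $\alpha\in(0,1)$, then $X\succsim Y$.

A4 (*Best and worst*) $H_1\succsim X\succsim H_0$ for all $X$.

A5 (*Nontriviality*) Not $H_0\succsim H_1$.

Let $\mathcal B=\{t(X-Y):t\ge0,\ X,Y\in\mathcal L\}$, which is a vector space, and let $I=H_1-H_0$. By A1 and A2, the vectors $t(X-Y)$ with $t\geq 0$ and $X\succsim Y$ form a convex cone, and $X\succsim Y$ exactly when $X-Y$ lies in that cone. (This is standard. The argument for Theorem 1 of [20] applies in any dimension.) The notation $B\succsim B'$ means that $B-B'$ lies in the cone. Each such statement is a single comparison of two lotteries.

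Let $\mathcal V^+$ be the set of linear functionals $v$ on $\mathcal B$ with $v(I)=1$ and $0\le v(X-H_0)\le1$ for all $X$. The number $v(X-H_0)$ is the utility that $v$ assigns to $X$. In the topology of pointwise convergence, $\mathcal V^+$ is compact and convex.

A functional $v$ *agrees* with $\succsim$ if $B\succsim0$ implies $v(B)\ge0$. A set $\mathcal V$ *represents* $\succsim$ if

$$B\succsim0\iff v(B)\ge0\ \text{ for all } v\in\mathcal V .$$

Every preference relation is represented by the nonempty compact convex set $\mathcal V^*\subset\mathcal V^+$ of functionals that agree with it (Lemma 1 in the Appendix). The relation is complete exactly when $\mathcal V^*$ is a single point, since $v(B)<t<v'(B)$ makes $B$ and $tI$ noncomparable.

DEFINITIONS. (i) A *theory* is a nonempty closed set $\mathcal M\subset\mathcal V^+$. A preference relation is $\mathcal M$-*representable* if some subset of $\mathcal M$ represents it.

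(ii) A *postulate* $\pi$ with $k\ge0$ premises is an implication

$$(2.1)\qquad B_1\succ0,\ \dots,\ B_k\succ0\ \Longrightarrow\ B_0\succsim0,$$

where each $B_i$ is a specified difference of two lotteries. A functional $v\in\mathcal V^+$ *violates* $\pi$ if $v(B_i)>0$ for $1\le i\le k$ and $v(B_0)<0$.

(iii) For a family $\Pi$ of postulates, $\mathcal M(\Pi)$ is the set of its *models*, that is, of the $v\in\mathcal V^+$ that violate none of them.

Every element of $\mathcal B$ is a positive multiple of a difference of lotteries. The restriction to differences therefore only fixes the scale, so that $|v(B_i)|\le1$ on $\mathcal V^+$. The sets of violators of postulates form a base for the topology of $\mathcal V^+$. Hence the theories are exactly the nonempty sets $\mathcal M(\Pi)$.

Lower bounds require a notion of axiom that is not tied to the form (2.1).

DEFINITIONS. (i) A *pattern* of length $n$ is a list of $n$ statements about specified lotteries, each of the form "$X\succsim Y$" or "not $X\succsim Y$." An indifference thus counts as two statements.

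(ii) A *universal axiom system* is any family of patterns. A relation satisfies the system if it exhibits none of them.

(iii) $\ell(\mathcal M)$ is the least $n\ge1$ such that some system of patterns of length at most $n$ characterizes $\mathcal M$-representability among complete preference relations. $\ell^*(\mathcal M)$ is the corresponding number among all preference relations. Either may be infinite.

Universal axioms are those that can be refuted by finitely many comparisons; see [6, 24] for related notions. An axiom schema in the usual sense is the family of its instances.

**3. The transfer theorem.** To each postulate $\pi$ of the form (2.1) associate the following rule:

$\pi^*$ (*Starred postulate*) For all $D\in\mathcal B$ and $\gamma\in(0,1]$,

$$D\succsim0\quad\text{and}\quad D+B_i\succsim\gamma I\ \ (1\le i\le k)\quad\Longrightarrow\quad D+\gamma B_0\succsim0 .$$

Here $D$ is an exchange that the decision maker already accepts. If $D$ is worth at least $\gamma$, it can absorb any loss from $\gamma B_0$. If it is worth less, the premises force every $B_i$ to be strictly favorable, and $\pi$ then makes $B_0$ acceptable. The rule lets her draw the conclusion without deciding which case obtains. Disjunctive cuts in integer programming [3] rest on the same kind of reasoning.

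THEOREM 1. *Let $\succsim$ satisfy* A1–A5, *and let $\Pi$ be any family of postulates. The following are equivalent:*

(i) *$\succsim$ satisfies $\pi^*$ for every $\pi\in\Pi$;*

(ii) *every extreme point of $\mathcal V^*$ is a model of $\Pi$;*

(iii) *$\succsim$ is represented by a set of models of $\Pi$.*

The idea of carrying an accepted exchange through an inference comes from Nau's A6\*. The proof here rests on Choquet's observation that an extreme point of a compact convex set can be cut off by a slice lying in any given neighborhood of the point [7]. A suitable $D$ is so valuable outside the slice that the premises are tested only inside it, where the preferences are nearly complete on the comparisons in question.

The star acts on each postulate separately, so finitely many schemata are turned into finitely many schemata. Axioms that are not in the form (2.1) can be put into that form with no increase in length. This gives the next result.

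THEOREM 2. *Every theory $\mathcal M$ satisfies $\ell(\mathcal M)\le\ell^*(\mathcal M)\le\ell(\mathcal M)+1$.*

Many familiar axioms say that a preference survives some transformation of the lotteries. For these the margin $\gamma$ can be removed. Let $T_1,T_2$ be linear maps from a vector space $\mathcal W$ into $\mathcal B$, and consider the rule

$$(3.1)\qquad D\succsim0\ \text{ and }\ D+T_1W\succsim0\ \Longrightarrow\ D+T_2W\succsim0\qquad(D\in\mathcal B,\ W\in\mathcal W).$$

COROLLARY 1. *Fix any family of pairs $(T_1,T_2)$. A preference relation satisfies* (3.1) *for all of them if and only if it is represented by a set of $v\in\mathcal V^+$ such that, for each pair, $v\circ T_2=\lambda\, v\circ T_1$ for some $\lambda\in[0,1]$. The number $\lambda$ may depend on $v$ and on the pair.*

The first two applications below show how the cases in the Introduction fit the scheme. The others illustrate its range.

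1. *State-independence.* Let $\mathcal L$ be the finite-valued measurable horse lotteries on arbitrary sets of states and consequences. Let $\mathcal W$ be spanned by differences of constant lotteries, let $T_1$ be the inclusion, and let $T_2$ be multiplication by the indicator of an event $F$. The condition in Corollary 1 becomes $v(FW)=p(F)v(W)$, where $p(F)=v(FI)$ is a finitely additive probability. Thus $v$ is a probability/utility pair, with utility affine on constant lotteries. Rule (3.1) is the case of A6\* in which the first conditioning event is the sure event.

2. *Conditional independence.* Let $\mathcal L=[0,1]^\Omega$ for a finite set $\Omega$, with $H_0=0$ and $H_1=1$, so that $\mathcal V^+$ is the probability simplex. For variables $\xi,\eta,\zeta$ on $\Omega$, let $W$ range over functions of $\xi$. For all values $y,z$, put $T_1W=1_{\{\zeta=z\}}W$ and $T_2W=1_{\{\eta=y,\zeta=z\}}W$. The condition says that $\xi$ and $\eta$ are independent given $\zeta$. Any list of such statements can be imposed together.

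3. *Discounting.* Let $\mathcal L$ be the simple lotteries over infinite consumption streams. Let $T_1$ be the identity, and let $T_2$ prefix a consumption level $c$ to each stream. The condition is the recursion $U(c,x)=a(c)+\lambda(c)U(x)$ of Epstein [10], with $0\le\lambda(c)\le1$. Requiring also that $\frac12(c,x)+\frac12(c',x')\sim\frac12(c,x')+\frac12(c',x)$ makes $\lambda$ constant. This characterizes unanimity among stationary discounters who differ in both patience and tastes. For the case in which utility is given, see Chambers and Echenique [5].

4. *Shape restrictions.* With states $1,\dots,m$, write $E_i$ for a bet on state $i$. The postulates $E_i\succ E_j\Rightarrow E_j\succsim E_k$, for $i<j<k$, define the unimodal priors with unspecified mode. Their starred forms characterize representation by a set of unimodal priors.

5. *Ambiguity aversion.* Let $\mathcal L$ be the simple lotteries over horse lotteries on finite spaces, with no assumption that the order of randomization can be reversed. Then $v$ is an arbitrary normalized function of horse lotteries. The maxmin expected utility functions [13] form a closed class, because their parameters range over a compact space. They are defined by concavity and affinity under mixing with constants, which are patterns of length 1 here, and by monotonicity in one state at a time, which has length 2. By Theorem 2, axioms of length 3 characterize unanimity among maxmin agents who differ in both utilities and sets of priors.

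**4. Direct vs. indirect reasoning.** Suppose the decision maker asserts $B\succsim0$ for each $B$ in a set $\mathcal G\subset\mathcal B$. A functional *agrees with* $\mathcal G$ if it is nonnegative on $\mathcal G$. Indirect reasoning commits her to the bounds that hold for all models agreeing with $\mathcal G$.

Direct reasoning proceeds in rounds. Let $\mathcal K_0$ be the convex cone generated by $\mathcal G$ and all the vectors $H_1-X$ and $X-H_0$. Let $\mathcal K_{t+1}$ be the convex cone generated by $\mathcal K_t$ and the conclusions of all instances of starred postulates whose premises lie in $\mathcal K_t$. No limits are taken, so every element of $\mathcal K_t$ has a finite derivation.

For $\delta\in(0,1]$, call $v\in\mathcal V^+$ a $\delta$-*model* of $\Pi$ if no postulate in $\Pi$ has $v(B_i)\ge\delta$ for all $1\le i\le k$ together with $v(B_0)\le-\delta$.

THEOREM 3. (a) *A vector $B$ satisfies $v(B)\ge0$ for every model of $\Pi$ that agrees with $\mathcal G$ if and only if, for each $\varepsilon>0$, $B+\varepsilon I\in\mathcal K_t$ for some $t$.*

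(b) *Suppose that $\mathcal L$ is bounded and has finite dimension $d$. If $v(X-Y)\ge0$ for every $\delta$-model that agrees with $\mathcal G$, then for each integer $j\ge0$,*

$$X-Y+2^{-j}I\in\mathcal K_t\qquad\text{with}\quad t=(j+1)\lceil 2d/\delta^3\rceil .$$

If no model agrees with $\mathcal G$, part (a) with $B=-2I$ gives a finite derivation of $H_0\succsim H_1$. The theorem also holds with the rules (3.1) in place of the starred postulates used to prove Corollary 1, because one application of (3.1) simulates each starred inference. In particular, it establishes in general the convergence that Nau reports for his numerical example.

The bound in (b) does not depend on the number of postulates, their length or the size of $\mathcal G$. It limits the depth of a derivation, not its total size. The proof uses a squared norm to measure progress, a device familiar from successive convex relaxation [16].

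**5. The need for the extra premise.** A convex theory is an intersection of half-spaces, so it has $\ell=\ell^*=1$. Longer axioms are forced when a theory curves around points that do not belong to it.

DEFINITION. A theory $\mathcal M$ contains a *bowl of dimension $k\ge1$* if some affine space of functionals has affine coordinates $(w,z)\in\mathbb R^k\times\mathbb R$ with the following properties:

(i) $\mathcal M$ contains the graph $\{(w,f(w)):|w|\le R\}$ of a continuous function $f$, for some $R>0$;

(ii) $f(0)=0$, $f(w)>0$ for $w\ne0$, and $f(w)=o(|w|)$ as $w\to0$;

(iii) $(0,h)\in\mathcal V^+\setminus\mathcal M$ for all sufficiently small $h>0$.

THEOREM 4. *Suppose that $\mathcal M$ contains a bowl of dimension $k$. Then there is a preference relation that is not $\mathcal M$-representable but that coincides, on any $k+1$ pairs of lotteries, with some $\mathcal M$-representable relation. Hence $\ell^*(\mathcal M)\ge k+2$.*

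Let $\mathcal M_n$ be the set of distributions $(p_1,\dots,p_n,q_1,\dots,q_n)$ on $2n$ states such that $p_1\cdots p_n=q_1\cdots q_n$. For $n=2$ this is independence of two events. For $n=4$ it is the absence of three-way interaction in a $2\times2\times2$ table.

COROLLARY 2. *For every $n\ge2$, $\ell(\mathcal M_n)=n$ and $\ell^*(\mathcal M_n)=n+1$. On finite spaces with at least two states and three consequences, the theory of probability/utility pairs has $\ell=2$ and $\ell^*=3$.*

Thus Theorem 2 is sharp at every length $n\ge2$. Nau's example shows that one particular state-independence axiom is too weak. Corollary 2 shows that every system of axioms with two comparisons each is too weak.

The two bounds also classify a standard family of statistical models. Take finitely many variables, each with finitely many and at least two values. Let $\Gamma$ be a family of sets of variables that contains the singletons and is closed under taking subsets. The *hierarchical log-linear model* $\mathcal M_\Gamma$ is the closure of the set of positive distributions $\prod_{F\in\Gamma}\phi_F$, where $\phi_F$ depends only on the variables in $F$. It is *decomposable* if $\Gamma$ is the family of complete vertex sets of a chordal graph.

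COROLLARY 3. *If $\mathcal M_\Gamma$ is decomposable, then $\ell^*(\mathcal M_\Gamma)\le3$. Otherwise $\ell^*(\mathcal M_\Gamma)\ge5$.*

So the decomposable models are exactly the hierarchical models that admit two-premise rules like Nau's. This is a behavioral counterpart of the characterization of decomposable graphs by quadratic equations, due to Geiger, Meek and Sturmfels [12].

**6. The need for best and worst: an example.** In [20], axiom A4 is regarded as a technical convenience, on the ground that extreme consequences can be adjoined. Zaffalon and Miranda [26] point out that adjoining them can conflict with Archimedean conditions. One might still hope to characterize sets of probability/utility pairs without A4, as [21] does for the case of a single prior, perhaps by means of an infinite list of cancellation conditions. The following theorem rules this out.

THEOREM 5. *On the horse lotteries with two states and four consequences, there is a relation that satisfies* A1–A3 *and* A5, *has a closed graph, and has the following two properties:*

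(i) *its restriction to every finite set of lotteries is represented by a set of probability/utility pairs;*

(ii) *it is not represented by any set of probability/utility pairs.*

*Consequently no universal axiom system, even one with patterns of unbounded length, characterizes representation by sets of pairs among the relations that satisfy* A1 *and* A2 *and have closed graphs.*

To describe the relation, let the states be $1,2$ and the consequences $0,1,2,3$. An array $v$ with $v(s,0)=0$ assigns to a horse lottery $X$ the value $\sum_{s,c}X(s,c)v(s,c)$. No other normalization is imposed. The array is a probability/utility pair if $v(s,c)=p(s)u(c)$. Listing the columns $c=1,2,3$, write

$$[x,y,z,r,w]=\begin{pmatrix}x&y&r\\ z&x&w\end{pmatrix}.$$

The relation is unanimity over the closed convex cone

$$(6.1)\qquad \mathcal C=\{[x,y,z,r,w]:\ x,y\ge0,\ \ 0\le r\le z,\ \ x^2\le y(z-r),\ \ w\in\mathbb R\}.$$

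All pairs in $\mathcal C$ have $r=0$, although $\mathcal C$ contains arrays with $r>0$. But any finite set of comparisons leaves room for pairs with $r>0$, in which state 1 has very small probability and consequence 3 has very large utility. Axiom A4 excludes pairs of this kind.

**7. Discussion.** Under A1–A5, a closed theory of complete preferences already determines direct axioms for its incomplete counterpart. They are found without any analysis of the particular theory, and they cost at most one more comparison each. Nau's A6\* belongs to the first case in which that comparison is needed.

Closedness of $\mathcal M$ is a real restriction. With three states, let $\mathcal M$ be the complement of a closed disk in the interior of the simplex. Each point of the disk is determined by three weak comparisons, so patterns of length 3 suffice under completeness. The relation represented by the disk has no agreeing member of $\mathcal M$. Yet any finitely many of its preferences define a polygon whose vertices lie in $\mathcal M$, so no valid universal axiom can exclude it. Properties that are not preserved by pointwise limits, such as countable additivity, therefore need separate treatment.

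Independence is used throughout, so the results do not cover Savage's framework without lotteries. Two further questions are left open. One is a criterion that decides, for every theory, whether $\ell^*=\ell$ or $\ell^*=\ell+1$. The other is the best possible bound in Theorem 3(b).

## APPENDIX

Besides the Hahn–Banach theorem, three classical results are used.

- *Krein–Milman* ([23], Theorem 3.23). A compact convex subset of a locally convex Hausdorff space is the closed convex hull of its extreme points.
- *Milman* ([23], Theorem 3.25). In such a space, if $Q$ and its closed convex hull are compact, then every extreme point of that hull belongs to $Q$.
- *John* [15]. Every norm $\|\cdot\|$ on a $d$-dimensional real space admits a Euclidean norm $|\cdot|$ with $\|v\|\le|v|\le\sqrt d\,\|v\|$.

LEMMA 1. *Let $\mathcal K\subset\mathcal B$ be a convex cone containing all the vectors $H_1-X$ and $X-H_0$. Let $\mathcal V(\mathcal K)$ be the set of $v\in\mathcal V^+$ that are nonnegative on $\mathcal K$. Then $v(B)\ge0$ for all $v\in\mathcal V(\mathcal K)$ if and only if $B+\varepsilon I\in\mathcal K$ for all $\varepsilon>0$.*

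PROOF. The "if" part is clear. For the converse, note that $I+X-Y=(H_1-Y)+(X-H_0)\in\mathcal K$. Hence every vector enters $\mathcal K$ when a large multiple of $I$ is added to it. If $-I\in\mathcal K$, then $\mathcal K=\mathcal B$ and there is nothing to prove.

Otherwise $\underline U(B)=\sup\{t:B-tI\in\mathcal K\}$ is finite, superadditive and positively homogeneous, and $\underline U(\pm I)=\pm1$. For a given $B$, the Hahn–Banach theorem gives a linear $v\ge\underline U$ with $v(B)=\underline U(B)$. This $v$ is nonnegative on $\mathcal K$ and has $v(I)=1$, so $v\in\mathcal V(\mathcal K)$. The hypothesis then gives $\underline U(B)\ge0$, which is the conclusion. $\square$

Applied to the cone of a preference relation, the lemma and A3 show that $\mathcal V^*$ represents the relation. By A5, $\mathcal V^*$ is nonempty.

PROOF OF THEOREM 1. The implication (ii)⇒(iii) follows from the Krein–Milman theorem.

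(iii)⇒(i). Suppose that $v$ does not violate $\pi$, that $v(D)\ge0$, and that $v(D)+v(B_i)\ge\gamma$ for $1\le i\le k$. If $v(D)\ge\gamma$, then $v(D+\gamma B_0)\ge0$ because $v(B_0)\ge-1$. If $v(D)<\gamma$, then $v(B_i)>0$ for $1\le i\le k$, so $v(B_0)\ge0$, and again $v(D+\gamma B_0)\ge0$. Applying this to each member of the representing set gives $\pi^*$.

(i)⇒(ii). Suppose that an extreme point $x$ of $\mathcal V^*$ violates $\pi\in\Pi$. Choose $\gamma\in(0,1]$ so that $x$ belongs to the open set

$$N=\{v:\ v(B_i)>\gamma\ \ (1\le i\le k),\ \ v(B_0)<0\}.$$

Let $Q=\mathcal V^*\setminus N$, a compact set. There is a $D\in\mathcal B$ such that

$$(\mathrm A.1)\qquad \min_{v\in\mathcal V^*}v(D)=0\qquad\text{and}\qquad v(D)\ge2\ \text{ for all } v\in Q .$$

Indeed, if $Q$ is empty, take $D=0$. Otherwise $x$ is outside the closed convex hull of $Q$: if it were inside, it would be an extreme point of that hull, and Milman's theorem would put it in $Q$. The continuous linear forms for the pointwise topology are the evaluations at elements of $\mathcal B$. So separation gives a $B$ with $x(B)<\min_Q v(B)$. With $m=\min_{\mathcal V^*}v(B)$, a large multiple of $B-mI$ satisfies (A.1).

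By (A.1), $D\succsim0$. Also $v(D+B_i)\ge\gamma$ for all $v\in\mathcal V^*$ and $1\le i\le k$. On $N$ this holds because $v(B_i)>\gamma$, and on $Q$ it holds because $v(D)\ge2$ and $v(B_i)\ge-1$. Hence $\pi^*$ gives $D+\gamma B_0\succsim0$.

Now take $v\in\mathcal V^*$ with $v(D)=0$. This $v$ is not in $Q$, so it is in $N$. Then $v(D+\gamma B_0)=\gamma v(B_0)<0$, a contradiction. $\square$

PROOF OF THEOREM 2. A system that characterizes $\mathcal M$-representability among all preference relations also does so among the complete ones. This gives the first inequality.

For the second, let $n=\ell(\mathcal M)$ be finite, and let $x\in\mathcal V^+\setminus\mathcal M$. The complete relation defined by $x$ exhibits a pattern of length $m\le n$ that no member of $\mathcal M$ exhibits. Let $A_1,\dots,A_m$ be the differences of lotteries occurring in that pattern. Put $C_i=A_i-x(A_i)I$ if the pattern asserts $A_i\succsim0$, and $C_i=x(A_i)I-A_i$ if it denies this.

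Any $v\in\mathcal V^+$ with $v(C_i)\ge0$ for all $i$ exhibits the pattern. So $\min_iv(C_i)<0$ on $\mathcal M$. By compactness, there is an $\varepsilon>0$ with $\min_iv(C_i)\le-\varepsilon$ on $\mathcal M$. After rescaling its vectors, the implication

$$C_1+\varepsilon I\succ0,\ \dots,\ C_{m-1}+\varepsilon I\succ0\ \Longrightarrow\ -(C_m+\varepsilon I)\succsim0$$

is a postulate that $x$ violates and no member of $\mathcal M$ violates.

Collecting these postulates over all $x$ gives a family $\Pi$ with $\mathcal M(\Pi)=\mathcal M$. Each instance of a starred postulate has at most $n$ premises and one conclusion, so it forbids a pattern of length at most $n+1$. Theorem 1 completes the proof. $\square$

PROOF OF COROLLARY 1. If $v\circ T_2=\lambda\,v\circ T_1$ with $\lambda\in[0,1]$, then

$$v(D+T_2W)=(1-\lambda)v(D)+\lambda v(D+T_1W).$$

So (3.1) is necessary.

For sufficiency, take for each pair and each $W$ the postulate with $B_1=\theta(T_1W+I)$ and $B_0=\theta(T_2W+I)$. Here $\theta>0$ is small enough that both vectors are differences of lotteries. A model $v$ of these postulates satisfies

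$$v(T_1W)>-1\ \Longrightarrow\ v(T_2W)\ge-1\qquad\text{for all }W .$$

Applying this to all multiples of $W$ shows that $v(T_1W)=0$ implies $v(T_2W)=0$. Hence $v\circ T_2=\lambda\,v\circ T_1$ for some real $\lambda$. If $v\circ T_1=0$, take $\lambda=0$. Otherwise $\lambda t\ge-1$ for all $t>-1$, so $0\le\lambda\le1$.

It remains to derive the starred postulates from (3.1). Suppose that $D\succsim0$ and $D+B_1\succsim\gamma I$. Rule (3.1), applied to $D+\theta I$ and $\theta W$, gives $D+B_0\succsim0$. A convex combination with $D\succsim0$ gives $D+\gamma B_0\succsim0$. Now apply Theorem 1. $\square$

PROOF OF THEOREM 3. Put $\mathcal K_\infty=\bigcup_t\mathcal K_t$, and put $\mathcal V_t=\mathcal V(\mathcal K_t)$ for $t\le\infty$. These are decreasing compact sets, and their members agree with $\mathcal G$. The following fact holds for all $t\le\infty$, with $\infty+1=\infty$:

(A.2) If the premises of an instance of $\pi^*$ hold for every $v\in\mathcal V_t$, then its conclusion holds for every $v\in\mathcal V_{t+1}$.

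To see this, replace $D$ by $D+\varepsilon I$. By Lemma 1 the finitely many premises then lie in $\mathcal K_t$, so $D+\varepsilon I+\gamma B_0\in\mathcal K_{t+1}$. Let $\varepsilon\to0$.

(a) By the proof of (iii)⇒(i) above and induction on $t$, every model that agrees with $\mathcal G$ belongs to $\mathcal V_\infty$. This gives the "if" part.

Conversely, suppose that $v(B)\ge0$ for all models agreeing with $\mathcal G$. If $\mathcal V_\infty$ is nonempty, it represents a preference relation whose agreeing set is $\mathcal V_\infty$. By (A.2) this relation satisfies every $\pi^*$. By Theorem 1 the extreme points of $\mathcal V_\infty$ are models, so $v(B)\ge0$ throughout $\mathcal V_\infty$. The same holds vacuously if $\mathcal V_\infty$ is empty. Lemma 1 gives $B+\varepsilon I\in\mathcal K_\infty$.

(b) On the dual of $\mathcal B$ use the norm $\|v\|=\sup\{|v(X'-Y')|:X',Y'\in\mathcal L\}$, and let $|\cdot|$ be the Euclidean norm given by John's theorem. Then $|v|^2\le d$ on $\mathcal V^+$, and $|v(B_i)-v'(B_i)|\le|v-v'|$ for every vector $B_i$ in a postulate.

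Put $\psi(v)=v(Y-X)$ and $T=\lceil2d/\delta^3\rceil$. It will be shown that

$$(\mathrm A.3)\qquad \psi\le g\ \text{ on }\mathcal V_t\quad\Longrightarrow\quad\psi\le g/2\ \text{ on }\mathcal V_{t+T}\qquad(g>0).$$

Since $\psi\le1$ on $\mathcal V_0$, this gives $\psi\le2^{-j-1}$ on $\mathcal V_{(j+1)T}$. Lemma 1 with $\varepsilon=2^{-j-1}$ then finishes the proof.

To prove (A.3), assume that $\mathcal V_{t+T}$ is nonempty. Put

$$\Phi(v)=\frac{2d}{g}\psi(v)+|v|^2,\qquad m_s=\max_{\mathcal V_s}\Phi .$$

The numbers $m_s$ are nonincreasing, and $m_t\le3d$.

Suppose that $m_{s+1}>d$, and let $x\in\mathcal V_{s+1}$ attain this maximum. Then $\psi(x)>0$, so $x$ is not a $\delta$-model. Hence some $\pi\in\Pi$ has $x(B_i)\ge\delta$ for $1\le i\le k$ and $x(B_0)\le-\delta$. The function $m_s-\Phi(v)+|v-x|^2$ is affine in $v$, because the quadratic terms cancel. So there is a $D\in\mathcal B$ with

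$$v(D)=\frac{m_s-\Phi(v)+|v-x|^2}{2\delta}\qquad(v\in\mathcal V^+).$$

Take $\gamma=\delta/2$. For $v\in\mathcal V_s$ and $\rho=|v-x|$, one has $v(D)\ge\rho^2/(2\delta)\ge0$ and

$$v(D+B_i)-\gamma\ \ge\ \frac{\rho^2}{2\delta}+\delta-\rho-\frac\delta2\ =\ \frac{(\rho-\delta)^2}{2\delta}\ \ge\ 0 .$$

By (A.2),

$$0\le x(D+\gamma B_0)\le\frac{m_s-m_{s+1}}{2\delta}-\frac{\delta^2}{2},$$

that is, $m_{s+1}\le m_s-\delta^3$.

If $m_{t+T}>d$, this estimate applies at each of the $T$ steps and gives $m_{t+T}\le3d-T\delta^3\le d$, a contradiction. So $\Phi\le d$ on $\mathcal V_{t+T}$, which implies (A.3). $\square$

PROOF OF THEOREM 4. For $0<r<R$, put $h=r^2+\max_{|w|\le r}f(w)$. Then $h/r\to0$ as $r\to0$. Fix $r$ so small that $x=(0,h)\in\mathcal V^+\setminus\mathcal M$ and

$$(\mathrm A.4)\qquad h+2hR/r<\min_{|w|=R}f(w).$$

Let $G$ be the whole graph of $f$, and let $G_r$ be its part over $|w|\le r$. By property (ii), an affine function of $(w,z)$ that vanishes on $G_r$ vanishes identically.

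Let $\succsim$ be represented by $G_r\cup\{x\}$. Its agreeing set is the convex hull of this compact set. The point $x$ is the unique maximizer of $z$ on that hull, so it is an extreme point. By Theorem 1, $\succsim$ is not $\mathcal M$-representable.

*Claim.* If $B_1,\dots,B_j\succsim0$ with $j\le k$, and not $B\succsim0$, then some $v\in G$ has $v(B_i)\ge0$ for all $i$ and $v(B)<0$.

If $v(B)<0$ at some point of $G_r$, that point will do. Otherwise $v(B)\ge0$ on $G_r$ and $x(B)<0$. Comparing the values at $(0,0)$ and $(0,h)$ shows that $v(B)$ is a positive multiple of $b+a\cdot w-z$, where $0\le b<h$. Nonnegativity on $G_r$ gives $a\cdot w\ge-h$ for $|w|\le r$, so $|a|\le h/r$.

Consider the rays

$$v_t=(tw,\ h+t\,a\cdot w),\qquad t\ge0,\quad |w|=1 .$$

Along each of them $v_t(B)=x(B)<0$. Also $v_t(B_i)=x(B_i)+tL_i(w)$ for certain linear forms $L_1,\dots,L_j$ on $\mathbb R^k$. Since $j\le k$, some unit vector $w$ makes all these forms nonnegative: choose it in the kernels of $L_1,\dots,L_{j-1}$, and then choose its sign. On this ray $v_t(B_i)\ge0$ for all $i$. The ray is above $G$ at $t=0$ and, by (A.4), below $G$ at $t=R$. So it meets $G$, which proves the claim.

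Now take any $k+1$ pairs of lotteries. Let $B_1,\dots,B_j$ be the differences, better minus worse, of the pairs on which $\succsim$ is strict.

If $j=k+1$, use the relation represented by $G_r$. Each $B_i$ is nonnegative on $G_r$ and not identically zero there, so this relation has the same strict preferences.

If $j\le k$, use the relation represented by $\{v\in G:v(B_i)\ge0\text{ for all }i\}$, a set that contains $G_r$. It satisfies $B_i\succsim0$ for all $i$. It has every indifference of $\succsim$, since a difference that vanishes on $G_r$ vanishes on $G$. By the claim, it denies every weak preference that $\succsim$ denies. So it coincides with $\succsim$ on the given pairs.

Thus every pattern of length at most $k+1$ exhibited by $\succsim$ is exhibited by some $\mathcal M$-representable relation. It follows that $\ell^*(\mathcal M)\ge k+2$. $\square$

PROOF OF COROLLARY 2. For all positive $\lambda_1,\dots,\lambda_n$ with product 1, forbid the pattern "$p_i>\lambda_iq_i$ for all $i$," and also the pattern with $p$ and $q$ interchanged. Under completeness these patterns have length $n$, and no member of $\mathcal M_n$ exhibits one. If $\prod p_i>\prod q_i$, choose $t>0$ with $\prod(q_i+t)=\prod p_i$. Then $\lambda_i=p_i/(q_i+t)$ gives a forbidden pattern. The opposite inequality is symmetric. So $\ell(\mathcal M_n)\le n$.

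Next use the coordinates

$$p_i=\frac{1+z+w_i}{2n},\qquad q_i=\frac{1-z}{2n},\qquad \sum_iw_i=0 .$$

The equation of $\mathcal M_n$ becomes $\prod(1+z+w_i)-(1-z)^n=0$. At the origin its $z$-derivative is $2n$, and its derivative in the admissible $w$-directions is zero. The implicit function theorem gives a smooth local solution $z=f(w)=o(|w|)$.

For small $w\ne0$, the inequality of arithmetic and geometric means gives $(1-f)^n<(1+f)^n$, so $f(w)>0$. The points $(0,h)$ with $0<h<1$ are distributions outside $\mathcal M_n$. This is a bowl of dimension $n-1$, and for small $R$ it consists of positive distributions. Hence $\ell^*(\mathcal M_n)\ge n+1$. By Theorem 2, both bounds are equalities.

With two states and consequences $0,1,2$, where 0 is worst and 1 is best, the numbers $v(s,2)$ and $v(s,1)-v(s,2)$ form a $2\times2$ probability table. The functional $v$ is a pair exactly when this table has rank one, so the theory is $\mathcal M_2$. Its bowl embeds in any larger finite space, by giving the extra states probability 0 and the extra consequences utility 0. So $\ell^*\ge3$. The one-premise postulates in the proof of Corollary 1 give $\ell\le2$. Theorem 2 again makes both bounds equalities. $\square$

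PROOF OF COROLLARY 3. Any distribution that is a product of nonnegative factors $\phi_F$ belongs to $\mathcal M_\Gamma$: add $\varepsilon$ to each factor, normalize, and let $\varepsilon\to0$.

For a chordal graph, such a factorization is equivalent to the global Markov property ([17], Proposition 3.19). That property is a list of conditional independence statements, and it is preserved by limits. So it defines $\mathcal M_\Gamma$, and Corollary 1 gives $\ell^*\le3$.

If the model is not decomposable, consider the graph whose edges are the two-element members of $\Gamma$. Label two values of each variable 0 and 1. At least one of the following cases occurs.

- Some complete vertex set is not in $\Gamma$. Take a minimal one, of size $r\ge3$. Let $\Omega_0$ be the event that its variables lie in $\{0,1\}$ and all other variables equal 0.
- There is a chordless cycle $\xi_1,\dots,\xi_j$ with $j\ge4$. Put $r=3$. Let $\Omega_0$ be the event that these variables lie in $\{0,1\}$, that $\xi_3=\dots=\xi_j$, and that all other variables equal 0.

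In both cases $\Omega_0$ is a copy of $\{0,1\}^r$, and its indicator is a product of nonnegative factors. On $\Omega_0$ each factor depends on at most $r-1$ of the coordinates, and every function of $r-1$ coordinates can be realized by a factor.

It follows that every member of $\mathcal M_\Gamma$ has the same product of probabilities over the even points of $\Omega_0$ as over the odd points. Conversely, take a distribution that is supported and positive on $\Omega_0$ and satisfies this identity. Its logarithm is orthogonal to the parity function, so it is a sum of functions of $r-1$ coordinates. The distribution therefore belongs to $\mathcal M_\Gamma$.

Hence the bowl of $\mathcal M_n$ with $n=2^{r-1}$ is a bowl of $\mathcal M_\Gamma$. Theorem 4 gives $\ell^*(\mathcal M_\Gamma)\ge2^{r-1}+1\ge5$. $\square$

PROOF OF THEOREM 5. Unanimity over the cone (6.1) satisfies A1–A3 and has a closed graph. It satisfies A5 when $H_c$ is the constant lottery that yields $c$. Differences of lotteries, restricted to the columns $c\ge1$, fill a neighborhood of 0 in $\mathbb R^6$. By separation, the agreeing arrays are therefore exactly the members of $\mathcal C$.

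(ii) A pair in $\mathcal C$ has rank at most one, so $x^2=yz$ and $xw=rz$. The first equation and (6.1) give $yr=0$. If $r>0$, then $y=0$, hence $x=0$, hence $rz=0$. This contradicts $z\ge r$. So every agreeing pair has $r=0$.

Let $Z$ yield consequence 3 in state 1 and consequence 0 in state 2. Every agreeing pair is indifferent between $Z$ and $H_0$. But $[0,0,1,1,0]\in\mathcal C$, so $H_0\succsim Z$ fails. Hence no set of pairs represents the relation.

(i) Given a finite set of lotteries, let $\mathcal G$ be the finite set of differences $X-Y$ of its members with $X\succsim Y$. Let $\mathcal P$ be the set of all pairs that agree with $\mathcal G$, and let $\mathcal C'$ be the closed convex cone generated by $\mathcal P$. It suffices to prove that $\mathcal C\subset\mathcal C'$. For then any comparison denied by a member of $\mathcal C$ is denied by a member of $\mathcal P$, so $\mathcal P$ represents the restriction.

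The arrays

$$[0,0,0,0,\pm1],\qquad[0,1,0,0,0],\qquad[t,t^2,1,0,0]\quad(t\ge0)$$

are pairs in $\mathcal C$, so they belong to $\mathcal P$. They generate all members of $\mathcal C$ with $r=0$: take $t=x/z$ if $z>0$, and note that $x=0$ if $z=0$. A general member of $\mathcal C$ decomposes as

$$[x,y,z,r,w]=r\,[0,0,1,1,0]+[x,y,z-r,0,w].$$

So it remains to show that $[0,0,1,1,0]\in\mathcal C'$.

Fix $\beta\in(0,1)$. For $t>0$, the array

$$v_t=[t,t^2,1,\beta,\beta/t]=\begin{pmatrix}t\\1\end{pmatrix}\begin{pmatrix}1&t&\beta/t\end{pmatrix}$$

is a pair. Each $B\in\mathcal G$ defines a linear form $b_xx+b_yy+b_zz+b_rr+b_ww$ that is nonnegative on $\mathcal C$. Hence $b_w=0$, $b_y\ge0$, and the number $c=b_z+\beta b_r$ is nonnegative. Since $[t,t^2/(1-\beta),1,\beta,0]\in\mathcal C$, also

$$c+tb_x+\frac{t^2b_y}{1-\beta}\ge0\qquad\text{for all }t>0 .$$

So either $c>0$ or $b_x\ge0$. In both cases $v_t(B)=c+tb_x+t^2b_y\ge0$ for all small $t>0$.

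Because $\mathcal G$ is finite, $v_t\in\mathcal P$ for all small $t$. Adding $(\beta/t)[0,0,0,0,-1]$ shows that $[t,t^2,1,\beta,0]\in\mathcal C'$. Letting $t\to0$ and then $\beta\to1$ gives $[0,0,1,1,0]\in\mathcal C'$.

Finally, a pattern mentions only finitely many lotteries. By (i), the relation satisfies every universal axiom system that holds for all relations represented by sets of pairs. By (ii), it is not such a relation. $\square$
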